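\documentclass[twocolumn,aps,prl,floats]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}
\begin{document}

\title{How long can a fair coin look biased?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bayesian observer who looks for drifting biases can mistake $N$ tosses of a fair coin for a biased sequence with a probability $p(N)$ that falls only as a small power of $N$. I determine how much slower this decay can be made. If the alternatives are stationary and exclude the fair coin itself, then $\sum_N p(N)/N$ converges, whatever the prior. If they also arise from stationary hidden biases that are uniformly bounded away from certainty, then $\sum_N p(N)\sqrt{\ln[e/p(N)]}/N$ converges. Both sum rules are sharp. In particular, one can arrange $p(N)\geq 1/[\ln N(\ln\ln N)^c]$ for all large $N$ exactly when $c>1$ in the first case, and exactly when $c>3/2$ in the second.
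\end{abstract}


\maketitle

People who are shown random sequences often report that they see structure \cite{reviews}, and it is natural to ask whether an ideal observer would do the same \cite{rational}. Bialek \cite{bialek} studied an observer who compares a fair coin with one whose bias is a Gaussian process of known correlation function and unknown amplitude. In his perturbative calculation, the probability $p(N)$ of a false alarm after $N$ fair tosses falls as $N^{-1/4}$, up to logarithms, and other priors on the amplitude give other powers. He stressed that the answer is set by the observer's universe of alternatives. How far can the effect be pushed by changing this universe?

For regular parametric families, power laws go back to Rubin and Sethuraman \cite{rubin}. Slower decay is implicit in the priors on a constant bias that are used to prove the law of the iterated logarithm: for Brownian drift they give $p(N)$ of order $1/[\ln N(\ln\ln N)^c]$ with any $c>2$ \cite{lil}. In the other direction, the general bounds that I know of limit the chance of being misled, but not the length of time for which one is misled \cite{ville}. Nor would one expect such a limit, since stationary processes are notorious for having no universal rates of convergence \cite{shields}. Indeed, the observer's total error rate can fall arbitrarily slowly \cite{slow}.

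Here I show that false alarms are different. Stationarity alone forces their probabilities to be summable over successive doublings of $N$, and any summable sequence is reached or exceeded in some universe. Bounded hidden biases obey a stronger sum rule, which is also sharp. The extra factor comes from the smoothing effect conjectured by Talagrand \cite{talagrand} and recently proved for coin tosses \cite{boolean,shaposhnikov}.

To fix notation, let the tosses be $\sigma_n=\pm1$, let $P$ be the law of the fair coin, and let $\av{\cdots}$ denote averages over $P$. Averaging the alternative models over their prior gives a single law $Q$. I call $Q$ a {\em universe} if it is stationary and has no fair component, meaning that it gives zero probability to the sequences $\sigma_1,\sigma_2,\ldots$ in which every finite word has its fair frequency \cite{component}. Let $r=P({\rm biased})/P({\rm fair})\in(0,\infty)$ be the prior odds, and put $W=rQ$. The posterior odds of bias are
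\begin{equation}
X_N=2^N\,W(\sigma_1,\ldots,\sigma_N),\qquad X_0=r,
\end{equation}
and the observer raises an alarm when $X_N\geq1$. The alarms in the examples below all have $X_N>1$, so the treatment of ties is immaterial. Define
\begin{equation}
p(N)=P(X_N\geq1),\qquad m(N)=W(X_N<1).
\end{equation}
Up to the common factor $P({\rm fair})$, these are the probabilities of a false alarm and of a miss. Thus $R=p+m$ measures the total error.

It will help to allow any threshold $a>0$. Put $p_a(N)=P(X_N\geq a)$ and
\begin{equation}
R_a(N)=\av{\min(X_N,a)}=\min_E\,[aP(E)+W(E^c)].
\label{risk}
\end{equation}
The minimum is over events $E$ determined by $N$ consecutive tosses, and is attained at $\{X_N\geq a\}$. In particular $R_1=R$. Approximating the set of sequences with unfair frequencies by events involving finitely many tosses shows that $R(N)$ decreases to zero.

Finally, call integers $N_0,N_1,\ldots$ a {\em doubling sequence} if $N_{k+1}\geq2N_k$. For any $g\geq0$ and $N\geq1$,
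\begin{equation}
\sum_{n\geq N}g(n)\log_2\frac{n+1}{n}
=\int_0^1\!du\sum_{k\geq0}g(\lfloor 2^{k+u}N\rfloor).
\label{octaves}
\end{equation}
A uniform bound on sums along doubling sequences therefore bounds $\sum_n g(n)/n$.

The idea behind the first sum rule is that the evidence in a long block must account for the evidence in each of its halves, and for a fair coin the halves are independent. Let $N'\geq2N$, and let $X$ and $X'$ be the odds computed from the first and second blocks of $N$ tosses. By stationarity, the average of $X_{N'}$ conditional on either block equals the odds computed from that block. Put
\[
U=(a-X)_+,\quad V=(a-X')_+,\quad S(N)=\av{U^2},
\]
and $F=(U+V)/2$. Since $F\geq0$,
\[
\av{(a-X_{N'})_+F}\geq\av{(a-X_{N'})F}=S(N).
\]
The variables $U$ and $V$ are independent with the same law, and $\av{U}^2\leq[1-p_a(N)]S(N)$. Hence $\av{F^2}\leq[1-p_a(N)/2]S(N)$, and the Cauchy--Schwarz inequality gives
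\begin{equation}
S(N)\leq[1-p_a(N)/2]\,S(N').
\end{equation}
So false alarms force $S$ to grow. But $[a-R_a(N)]^2\leq S(N)\leq a^2$. Taking logarithms along a doubling sequence with $R_a(N_0)<a$, we find
\begin{equation}
\sum_{k\geq0}p_a(N_k)\leq4\ln\frac{a}{a-R_a(N_0)} .
\label{first}
\end{equation}
With $a=1$, this and Eq (\ref{octaves}) show that $\sum_Np(N)/N$ converges.

To find the best constant, take $a<1$ and let $B=\{X\geq a\}$ and $B'=\{X'\geq a\}$. In Eq (\ref{risk}) at length $N'$, try the event $B\cup B'$ at threshold $a$ and the event $B\cap B'$ at threshold $1$. The two $W$ terms add up to $2W(B^c)$, so
\[
R_a(N')+R_1(N')\leq2R_a(N)+(1-a)p_a(N)^2 .
\]
Since $R_1-R_a\geq(1-a)p$, it follows that
\begin{equation}
p(N')\leq\frac{2[R_a(N)-R_a(N')]}{1-a}+p_a(N)^2 .
\label{andor}
\end{equation}
Suppose that $R(N_0)\leq1/8$ and choose $a=R(N_0)^{1/3}$. Then Eq (\ref{first}) gives $\sum_kp_a(N_k)\leq8R(N_0)^{2/3}$. Summing Eq (\ref{andor}) and using $R_a\leq m+ap$, we obtain
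\begin{equation}
\sum_{k\geq1}p(N_k)\leq2m(N_0)+O\big(R(N_0)^{4/3}\big),
\label{budget}
\end{equation}
with an absolute constant in the error term. The misses at one sample size thus set a budget for the false alarms at all later doublings. For $r<1$ we may start from $N_0=0$, where $m=R=r$.

There are universes that spend the whole budget. Take the word made of $\ell-1$ heads followed by a tail, with $\ell\geq3$. Consider a model that plants this word once every $T\geq\ell$ tosses, with a uniformly random phase, and leaves the other tosses fair. It is stationary, and its excess of heads means that it has no fair component. Give it a weight $w>T2^{-\ell}$ in $W$.

In a record of length $N$, at least $\min(N,2T-N)-\ell$ of the phases place one complete copy of the word in the record and no part of any other copy. If the fair coin produces the word at one of these positions, then $X_N\geq w2^\ell/T>1$. The word cannot overlap itself, so occurrences at two positions are either exclusive or independent. Using $n$ of the positions, inclusion--exclusion gives
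\begin{equation}
p(N)\geq\lambda-\lambda^2/2,\qquad\lambda=n2^{-\ell}.
\label{word}
\end{equation}
First let this model carry all the weight $r<1$, with $T=\lceil r2^\ell\rceil-1$. As $\ell\to\infty$, Eq (\ref{word}) bounds $\sum_Np(N)\log_2(1+1/N)$ from below by a quantity that tends to
\[
\frac{r-r^2/2}{\ln2}\int_0^2\frac{dx}{x}\min(x,2-x)=2r-r^2 .
\]

Next let $f_k$ be any summable positive sequence. By enlarging it we may assume that $f_k\geq k^{-2}$. For each large $k$ take $T=2^{k+1}$ and $n=2^{k-1}$, and choose $\ell$ so that $2f_k\leq\lambda<4f_k$. Then $\ell=k+O(\ln k)$, so $n$ positions are available throughout the octave $2^k\leq N<2^{k+1}$, and there $p(N)\geq f_k$. The weights $w_k=2T2^{-\ell}<32f_k$ are summable. We can therefore start at a $k$ so large that they add up to less than $r$, and give the remaining weight to a constant nonzero bias. Mixing models only adds nonnegative terms to $X_N$, so every one of the lower bounds survives. We have proved the following.

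\medskip\noindent{\bf Theorem 1.} {\em For every universe and every $r>0$,
\begin{equation}
\sum_N\frac{p(N)}{N}<\infty .
\label{rule1}
\end{equation}
Given $r>0$ and numbers $f_k\in(0,1]$, there is a universe with $p(N)\geq f_k$ for $2^k\leq N<2^{k+1}$ and all large $k$ if and only if $\sum_kf_k<\infty$. For $r<1$, the supremum over universes of $\sum_{N\geq1}p(N)\log_2(1+1/N)$ is at most $4\ln[1/(1-r)]$, and equals $2r+O(r^{4/3})$ as $r\to0$.}
\medskip

A planted word is an infinitely strong bias, whereas the effect in Ref \cite{bialek} comes from weak ones. So now suppose that the tosses respond independently to a hidden field $h=\{h_n\}$,
\begin{equation}
W=\int d\mu(h)\,Q_h,\qquad Q_h(\{\sigma_n\})=\prod_n\frac{1+b_n\sigma_n}{2},
\label{hidden}
\end{equation}
where $b_n=\tanh h_n$. The measure $\mu$ has mass $r$, is stationary, and is supported on fields with $|h_n|\leq h_0<\infty$. As before there is no fair component, but the dynamics of the field are otherwise arbitrary. Any universe takes this form if each toss is independently misread with a fixed probability between $0$ and $1/2$.

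Write $\av{\cdots}_h$ for averages over $Q_h$, and set
\[
\psi(x)=x\sqrt{\ln(e/x)},\qquad\kappa=1/(1-\tanh h_0).
\]
On $[0,1]$ the function $\psi$ is increasing and subadditive, with $\psi(0)=0$ and $\psi(x)\leq\sqrt x$. I will show that $\psi(p)$ is summable along doubling sequences. The first of three steps shows that false alarms require prior weight on fields whose detection is uncertain. The other two show that a field cannot remain uncertain for many doublings.

For the first step, fix $N$. Let $A=\{X_N\geq1\}$, $p=P(A)$ and $q(h)=Q_h(A)$. The claim is that for $p\leq e^{-2}$,
\begin{equation}
\psi(p)\leq5\kappa\int d\mu\,\psi\big(\min(q,1-q)\big).
\label{uncertain}
\end{equation}
The proof uses the martingale and the comparison across the boundary of $A$ from Shaposhnikov's proof of Talagrand's conjecture \cite{shaposhnikov}. I apply them to a different drift, and estimate the result separately for each field.

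We may assume $p>0$. Put $L=\ln(1/p)\geq2$. Let $u_n$ be the mean of $\sigma_n$ given the earlier tosses under $P(\,\cdot\,|A)$, with $u_n=0$ after histories incompatible with $A$. On $A$ we have $\prod_n(1+u_n\sigma_n)=1/p$, and hence $\sum_nu_n\sigma_n\geq L$. Set $v_n=u_n$ when $\sum_{j\leq n}u_j^2\leq L+1$, and $v_n=0$ otherwise. On $A$, either nothing is cut off and $\sum v_n\sigma_n\geq L$, or else $\sum v_n^2>L$. In both cases
\[
L\leq\sum_nv_n^2+\Big|\sum_nv_n(\sigma_n-u_n)\Big| .
\]
Let $K$ be the mean of $\sum v_n^2$ given $A$. Under the same conditioning, the last sum is a martingale with mean zero and variance at most $K$. Thus $L\leq K+\sqrt K$, which forces $K\geq L/2$. Writing $D_ng=[g(\sigma_n{=}1)-g(\sigma_n{=}{-1})]/2$, we have
\begin{equation}
\frac{pL}{2}\leq pK=\sum_n\av{\ind_Av_n\sigma_n}=\sum_n\av{v_nD_n\ind_A}.
\label{drift}
\end{equation}

Let $\bar X^{(n)}$ be the average of $X_N$ over $\sigma_n$. Wherever $D_n\ind_A\neq0$, flipping $\sigma_n$ carries $X_N$ across the threshold. There $|1-\bar X^{(n)}|\leq|D_nX_N|$, and $D_nX_N$ has the sign of $D_n\ind_A$. Therefore
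\[
v_nD_n\ind_A\leq\big(v_n\bar X^{(n)}+|v_n|D_nX_N\big)D_n\ind_A .
\]
Now insert $X_N=\int d\mu\prod_j(1+b_j\sigma_j)$. Neither $v_n$ nor $D_n\ind_A$ depends on $\sigma_n$, so the fair average of the right side is $\int d\mu\,\av{(v_n+|v_n|b_n)D_n\ind_A}_h$. Under $Q_h$, averaging $g\cdot(\sigma_n-b_n)$ over $\sigma_n$ gives $(1-b_n^2)D_ng$. So Eq (\ref{drift}) implies
\begin{gather}
\frac{pL}{2}\leq\int d\mu\,\av{\ind_AM}_h,\label{compare}\\
M=\sum_nc_n(\sigma_n-b_n),\qquad c_n=\frac{v_n+|v_n|b_n}{1-b_n^2}.\nonumber
\end{gather}

For fixed $h$, each $c_n$ depends only on earlier tosses, and $\sum c_n^2\leq\kappa^2(L+1)$. Hoeffding's lemma \cite{standard}, applied one toss at a time, gives $\av{e^{\theta M}}_h\leq\exp[\theta^2\kappa^2(L+1)/2]$ for all real $\theta$. Apply Jensen's inequality conditionally on $A$ and optimize $\theta$ to get
\[
\av{\ind_AM}_h\leq\kappa\sqrt{2(L+1)}\,\psi(q).
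\]
Since $\av{M}_h=0$, the same argument for $A^c$ and $-M$ lets us replace $q$ by $1-q$. Substituting in Eq (\ref{compare}), with $\psi(p)=p\sqrt{L+1}$ and $L\geq\frac23(L+1)$, proves Eq (\ref{uncertain}).

For the remaining steps, fix a doubling sequence that starts late enough that $80\kappa\sqrt{R(N_0)}\leq1$. In particular $p(N_k)\leq e^{-2}$ for all $k$. Write $p_k$, $R_k$ and $q_k$ for the values of $p$, $R$ and $q$ at length $N_k$; the threshold is now always $1$. The letter $C$ denotes constants that depend only on $r$. By Eq (\ref{first}), $\sum_kp_k\leq C$.

The second step deals with fields that are usually detected. Put $\phi_k=\sqrt{1-q_k}$. Take three disjoint blocks of length $N_k$ among the first $N_{k+2}$ tosses, and apply the observer's test to each. Given $h$, let their miss probabilities be $y_1^2,y_2^2,y_3^2$, with $y_i\geq0$, and let $y=(y_1+y_2+y_3)/3$. For $i=1,2$ let $E_i$ be the event of at least $i$ alarms. The blocks are independent given $h$, so
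\begin{align*}
Q_h(E_1^c)&=(y_1y_2y_3)^2\leq y^4,\\
Q_h(E_2^c)&\leq(y_1y_2+y_1y_3+y_2y_3)^2\leq9y^4 .
\end{align*}
The observer's test at length $N_{k+2}$ does almost as well as either of these. To see this, put $\epsilon_i(h)=Q_h(E_i\cap\{X_{N_{k+2}}<1\})$, so that $\phi_{k+2}^2\leq Q_h(E_i^c)+\epsilon_i$. Since $W\leq P$ where the odds are below one,
\[
\int d\mu\,\epsilon_1\leq3p_k,\qquad\int d\mu\,\epsilon_2\leq3p_k^2 .
\]
If $y\leq1/4$, use $\phi_{k+2}\leq3y^2+\sqrt{\epsilon_2}$. If $y>1/4$, use $\phi_{k+2}\leq\sqrt{y^4+\epsilon_1}\leq y^2+8\epsilon_1$. Either way,
\[
\phi_{k+2}\leq y-\tfrac14y(1-y)+8\epsilon_1+\sqrt{\epsilon_2}.
\]
By stationarity each $y_i$ is distributed as $\phi_k$ under $\mu$. Integrating, and using the concavity of $y(1-y)$ and of the square root, gives
\[
\frac14\int d\mu\,\phi_k(1-\phi_k)\leq\int d\mu\,(\phi_k-\phi_{k+2})+Cp_k .
\]
The integrals on the right telescope. Since $1-\phi_k\geq q_k/2$,
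\begin{equation}
\sum_k\int d\mu\,q_k\sqrt{1-q_k}\leq C.
\label{high}
\end{equation}

The third step deals with fields that are rarely detected. Fix $k$ with $p_k>0$. Tile the whole line with blocks of length $N_k$, and let $\alpha_i\in\{0,1\}$ indicate an alarm in block $i$. Suppose that an event $E$ is determined by at most $2^j$ consecutive blocks, one of which is block $0$. Trying the event $\{\alpha_0=1\}\cup E$ in Eq (\ref{risk}) at length $N_{k+j}$ gives
\begin{equation}
W(\alpha_0=0,\,E)\leq R_k-R_{k+j}+P(E).
\label{flux}
\end{equation}

Let $G=\inf\{i\geq1:\alpha_i=1\}$ be the waiting time for the next alarm, and let $G_*=\min(G,1/p_k)$. For $0<t\leq1$ we have $\psi(q)\leq q\sqrt{\ln(e/t)}+\sqrt t$, as one sees by treating $q\geq t$ and $q<t$ separately. The choice $t=G_*^{-4}$ gives
\[
\psi(q)\leq q+2q\sqrt{\ln G_*}+G_*^{-2}.
\]
Use this when $q_k\leq1/2$, noting that $G$ is independent of $\alpha_0$ given $h$. When $q_k>1/2$, use instead $\psi(1-q_k)\leq2q_k\sqrt{1-q_k}$. With $W[\cdots]$ denoting integration against $W$, the integral in Eq (\ref{uncertain}) is then at most twice
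\begin{multline}
\int d\mu\,q_k\sqrt{1-q_k}+W[(1-\alpha_0)G_*^{-2}]\\
+W[\alpha_0\sqrt{\ln G_*}].
\label{three}
\end{multline}

The first term is controlled by Eq (\ref{high}). For the second, stationarity gives $W(\alpha_0=0,G=g)\leq W(\alpha_0=0,\alpha_1=1)$ for every finite $g$. Since $G_*^{-2}\leq G^{-2}+p_k^2$, Eq (\ref{flux}) bounds this term by $2(R_k-R_{k+1}+p_k)+rp_k^2$, whose sum over $k$ is at most $C$.

For the last term we count as in Kac's recurrence theorem \cite{kac}. Shift the event $\{\alpha_0=1,G>n\}$ to the left by $1,\ldots,n$ blocks. The shifted events are disjoint, and each forces $\alpha_0=0$. Hence
\begin{equation}
W(\alpha_0=1,\,G>n)\leq R_k/n .
\label{longgap}
\end{equation}
If also $G\leq2n$, each shifted event implies an alarm in blocks $-n,\ldots,-1$ and another in blocks $1,\ldots,2n-1$. A fair coin does this with probability at most $2n^2p_k^2$. For $n=2^j$, Eq (\ref{flux}) therefore gives
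\begin{multline}
W(\alpha_0=1,\,2^j<G\leq2^{j+1})\\
\leq2^{-j}(R_k-R_{k+j+2})+2^{j+1}p_k^2 .
\label{shortgap}
\end{multline}
Choose $J\geq0$ with $2^J\leq\sqrt{R_k}/p_k<2^{J+1}$, which is possible because $R_k\geq p_k$. Use Eq (\ref{shortgap}) for $0\leq j<J$, and Eq (\ref{longgap}) with $n=2^J$. Since $G=1$ contributes nothing and $G_*\leq1/p_k$,
\begin{multline*}
W[\alpha_0\sqrt{\ln G_*}]\leq4\sqrt{R_k}\,\psi(p_k)\\
+\sum_{j\geq0}2^{-j}\sqrt{j+1}\,(R_k-R_{k+j+2}).
\end{multline*}
The second line has a bounded sum over $k$, because $\sum_k(R_k-R_{k+j+2})\leq j+2$.

Putting the three steps together,
\[
\psi(p_k)\leq\kappa\delta_k+40\kappa\sqrt{R_k}\,\psi(p_k),\qquad\sum_k\delta_k\leq C.
\]
By the choice of $N_0$, the last term is at most half the left side. Thus $\sum_k\psi(p_k)\leq2\kappa C$, uniformly over the doubling sequences considered, and Eq (\ref{octaves}) shows that $\sum_N\psi(p(N))/N$ converges.

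To see that this rule too is sharp, replace the planted word by a weak pulse. For the $k$th octave let $\ell=2^{k-1}$. Switch on a constant bias $b>0$ for $\ell$ consecutive tosses out of every $8\ell$, with a uniformly random phase. The mean of $\ln(1+b\sigma)$ during a pulse is
\[
d(b)=\tfrac{1+b}{2}\ln(1+b)+\tfrac{1-b}{2}\ln(1-b).
\]
As $b\to0$ we have $d(b)\sim b^2/2$, and the variance of $\ln(1+b\sigma)$ is asymptotic to $2d(b)$. Given $1\leq s\leq2\ln k$, fix $b$ by $\ell d(b)=s$. Then $b\to0$ as $k\to\infty$, so the field is eventually below any $h_0>0$. Define
\[
\Lambda_t=\sum_{t<n\leq t+\ell}\ln(1+b\sigma_n),\qquad
Y=\frac2\ell\sum_{0\leq t<\ell/2}e^{\Lambda_t}.
\]
When $2^k\leq N<2^{k+1}$, each phase in this sum puts one whole pulse in the record and no part of another. If the model has weight $w$, then $X_N\geq wY/16$ throughout the octave. I claim that for large $k$,
\begin{equation}
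P(Y>e^s)\geq c_0\,e^{-s}/\sqrt s,
\label{pulse}
\end{equation}
with an absolute constant $c_0\in(0,1)$.

To prove this, draw $t$ uniformly from $0\leq t<\ell/2$ and generate the tosses with the pulse at $t$. Call the joint law $\tilde Q$. Under $\tilde Q$ the tosses have density $Y$ relative to $P$, and $\Lambda_t$ has mean $s$ and variance $O(s)$. The mean of $Ye^{-\Lambda_t}$ is $\av{Y}=1$, so the positive part of $\ln Y-\Lambda_t$ has mean at most one.

For a bound in the other direction, keep only $\lceil\ell/(2\sqrt s)\rceil$ consecutive phases $t'$ in $Y$, including $t$. By Jensen's inequality, $\ln Y$ is at least the average of these $\Lambda_{t'}$, minus $\ln\sqrt s$. Given $t$, each difference $\Lambda_t-\Lambda_{t'}$ has mean
\[
|t-t'|\big[d(b)-\tfrac12\ln(1-b^2)\big]=O(\sqrt s).
\]
It follows that $|\ln Y-\Lambda_t|$, and hence $|\ln Y-s|$, has mean $O(\sqrt s)$ under $\tilde Q$.

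All these pulses cover the tosses $\ell/2<n\leq\ell$. So $\ln Y=Z+Z'$, where $Z$ is the sum of $\ln(1+b\sigma_n)$ over this common core, and $Z'$ is independent of $Z$ under $\tilde Q$. The sum $Z$ has mean $s/2$ and variance asymptotic to $s$. By Markov's inequality, $|Z'-s/2|=O(\sqrt s)$ with probability at least $1/2$. For such $Z'$, the condition $s<\ln Y\leq s+1$ asks $Z$ to lie in a unit interval within a bounded number of standard deviations of its mean. The Gaussian probability of this is at least a constant times $s^{-1/2}$. The Berry--Esseen error \cite{standard} is $O(\ell^{-1/2})$, which is negligible. Equation (\ref{pulse}) now follows from
\[
P(Y>e^s)\geq e^{-s-1}\tilde Q(s<\ln Y\leq s+1).
\]

Suppose that $\sum_k\psi(f_k)<\infty$. As before we may assume that $f_k\geq k^{-2}$. For large $k$, solve $c_0e^{-s}/\sqrt s=f_k$, so that $1\leq s\leq\ln(1/f_k)\leq2\ln k$. The weight
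\[
w_k=16e^{-s}\leq16\psi(f_k)/c_0
\]
then gives $p(N)\geq f_k$ throughout the $k$th octave. These weights are summable. We mix the models as before, placing the leftover weight on a constant field $h_0$. This completes the proof of the second result.

\medskip\noindent{\bf Theorem 2.} {\em Fix $r>0$ and $0<h_0<\infty$. Every universe generated by a stationary hidden field with $|h_n|\leq h_0$, as in Eq (\ref{hidden}), satisfies
\begin{equation}
\sum_N\frac{p(N)}{N}\sqrt{\ln\frac{e}{p(N)}}<\infty .
\label{rule2}
\end{equation}
Given $f_k\in(0,1]$, there is such a universe with $p(N)\geq f_k$ for $2^k\leq N<2^{k+1}$ and all large $k$ if and only if $\sum_kf_k\sqrt{\ln(e/f_k)}<\infty$.}
\medskip

To compare the two theorems, ask whether we can have
\begin{equation}
p(N)\geq\frac{1}{\ln N\,(\ln\ln N)^c}
\end{equation}
for all large $N$. This corresponds to $f_k$ of order $1/(k\ln^ck)$. With general stationary alternatives it is possible if and only if $c>1$. With bounded hidden fields it is possible if and only if $c>3/2$, however small the bound $h_0$. Both go beyond the classical examples with $c>2$, and both are slower than any power of $N$. Yet no stationary universe can sustain a false alarm rate of order $1/\ln N$. Without stationarity there is no such restriction \cite{slow}.

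Theorem 1 applies to the Gaussian models of Ref \cite{bialek} with any prior on the amplitude and the correlation function, once any fair component is counted with the fair coin. Theorem 2 applies to them if the field is clipped or the tosses are read through noise. I have not determined the critical value of $c$ within the Gaussian family itself.

The sum in Theorem 1 is the expected number of octaves of experience during which the observer is wrong about a fair coin. If nine coins in ten are believed to be fair, so that $r=1/9$, this number is at most $4\ln(9/8)<1/2$ over an infinite lifetime, in every universe. If $r>1$ it is still finite, but it has no uniform bound, since sufficiently weak biases keep $X_N$ near $r$ for as long as we like.

Slow decay also fixes which kind of mistake dominates. Suppose that in some universe $p(2N)/p(N)\to2^{-\gamma}$ with $\gamma\geq0$, as happens for $N^{-\gamma}$ times any power of $\ln N$. Take $N_k=2^kN$ in Eq (\ref{budget}), apply Fatou's lemma to $\sum_{k\geq1}p(2^kN)/p(N)$, and use $R^{4/3}=o(p+m)$. The result is
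\begin{equation}
\limsup_{N\to\infty}\frac{p(N)}{m(N)}\leq2^{\gamma+1}-2 .
\label{ratio}
\end{equation}
For $\gamma=1/4$ the right side is about $0.378$. When coins are drawn from the observer's own prior, false alarms then make up less than $28\%$ of all mistakes at large $N$. They are eventually a minority whenever $\gamma<\log_2(3/2)$.

This suggests a test of the idea that people see order in randomness because they are searching optimally for weak signals. Such an explanation is hard to refute so long as the universe of alternatives can be chosen freely, but Eqs (\ref{first}) and (\ref{budget}) hold at finite $N$ for every stationary choice. An ideal observer of this kind who is very slow to stop imagining biases must, in the end, overlook real ones still more often.

\begin{thebibliography}{99}
\bibitem{reviews}
M Bar--Hillel \& WA Wagenaar, {\em Adv Appl Math} {\bf 12,} 428--454 (1991); RS Nickerson, {\em Psych Rev} {\bf 109,} 330--357 (2002).
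\bibitem{rational}
TL Griffiths \& JB Tenenbaum, {\em Cognition} {\bf 103,} 180--226 (2007); AJ Yu \& JD Cohen, {\em Adv Neural Inf Process Syst} {\bf 21,} 1873--1880 (2008).
\bibitem{bialek}
W Bialek, Should you believe that this coin is fair?, arXiv:q-bio/0508044 (2005).
\bibitem{rubin}
H Rubin \& J Sethuraman, {\em Sankhy\=a A} {\bf 27,} 347--356 (1965). For a recent account see J Datta, NG Polson, V Sokolov \& D Zantedeschi, arXiv:2602.11132 (2026).
\bibitem{lil}
H Robbins \& D Siegmund, {\em Ann Math Stat} {\bf 41,} 1410--1429 (1970). Their mixtures put the alarm at $z$ standard deviations, with $z^2=2\ln\ln N+(3+2\delta)\ln\ln\ln N+O(1)$ and $\delta>0$; the Gaussian tail then gives $c=2+\delta$. For Bayesian proofs of the iterated logarithm law in coin tossing, see T Sasai, K Miyabe \& A Takemura, arXiv:1408.1790 (2014).
\bibitem{ville}
J Ville, {\em \'Etude Critique de la Notion de Collectif} (Gauthier--Villars, Paris, 1939); R Royall, {\em J Am Stat Assoc} {\bf 95,} 760--768 (2000). In the notation used here, Ville's inequality bounds the probability of ever raising a false alarm by $r$.
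\bibitem{shields}
PC Shields, {\em IEEE Trans Inf Theory} {\bf 39,} 520--524 (1993).
\bibitem{slow}
In the notation of the text, give weights $w_j<1$ to constant biases $b_j$. For any prescribed times $T_j$, taking $b_j$ small enough makes $R(T_j)\geq w_j/2$, so the total error can fall arbitrarily slowly. If stationarity is dropped, so can the false alarms. For large $j$, give weight $2^{1-j}$ to the model in which the first head comes at toss $j$, the coin is then fair until time $T_j$, and only heads follow. Then $p(N)\geq2^{-j}$ for $j\leq N\leq T_j$.
\bibitem{talagrand}
M Talagrand, {\em Israel J Math} {\bf 68,} 82--88 (1989). The conjecture says that independent noise improves Markov's inequality by the square root of a logarithm. Its Gaussian version is due to R Eldan \& JR Lee, {\em Duke Math J} {\bf 167,} 969--993 (2018), and J Lehec, {\em Ann Fac Sci Toulouse Math} {\bf 25,} 191--204 (2016).
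\bibitem{boolean}
Y Chen, arXiv:2511.19374 (2025), proved it up to iterated logarithms, which were removed by J Lu, S Guo \& EX Fang, arXiv:2608.15515 (2026).
\bibitem{shaposhnikov}
A Shaposhnikov, arXiv:2609.11290 (2026). These results concern a single sample size. Applied directly to Eq (\ref{hidden}) with $r<1$, they bound $p(N)$ by a multiple of $r/\sqrt{\ln(1/r)}$, which does not decay with $N$.
\bibitem{component}
By the ergodic theorem, the restriction of a stationary law to these sequences is a multiple of $P$. Any such weight belongs in the prior probability of the fair coin.
\bibitem{standard}
Hoeffding's lemma states that a centered variable $\xi$ confined to an interval of length $2c$ has $\av{e^{\theta\xi}}\leq e^{\theta^2c^2/2}$; W Hoeffding, {\em J Am Stat Assoc} {\bf 58,} 13--30 (1963). The Berry--Esseen theorem states that the distribution function of a standardized sum of $n$ independent, identically distributed terms is uniformly within $3\beta/\sqrt n$ of the Gaussian one, where $\beta$ is the standardized third absolute moment; W Feller, {\em An Introduction to Probability Theory and Its Applications,} Vol II, 2nd ed, Ch XVI (Wiley, New York, 1971). For the pulses, $\beta\to1$.
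\bibitem{kac}
M Kac, {\em Bull Am Math Soc} {\bf 53,} 1002--1010 (1947).
\end{thebibliography}
\end{document}
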